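# Transfer Function Saturation in Neural Intensity Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point processes such as UNIPoint model the intensity between events as a transfer function applied to a sum of $J$ basis functions. Universal approximation holds for every admissible transfer function. We ask whether the transfer function changes how many basis functions are needed, and show that it does once intensities may come close to zero. For softplus with exponential, power law or cosine basis functions, the worst case uniform error over intensities of Hölder smoothness $s$ has exact order $J^{-\min(s,2)}$. The loss in log-likelihood has exact order $J^{-\min(s,3)}$. The lower bounds allow arbitrary coefficients, exponents and frequencies. No fixed strictly positive transfer function removes the uniform barrier. For exponentials and power laws, the transfer functions that lose nothing are exactly the smoothly reparameterised ReLUs. In contrast, softplus with sigmoid basis functions achieves $O(J^{-s})$ for every $s>1$.

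**Keywords:** point process, transfer function, approximation rates, saturation, neural networks

## 1. Introduction

Temporal point processes describe earthquakes, neural spikes, online activity and financial transactions through their intensity functions (Daley and Vere-Jones, 2007). Many such processes have quiet periods, in which the intensity is far below its typical level. A model must represent these periods while keeping its own intensity nonnegative.

The UNIPoint model of Soen et al. (2020) does this in two stages. A recurrent neural network (RNN) chooses the parameters of $J$ basis functions, and a transfer function, in practice softplus, is applied to their sum. Soen et al. prove that every transfer function in a broad class preserves universal approximation. They use the Stone-Weierstrass theorem to certify the exponential, power law and cosine bases, and they leave open how to choose a basis.

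Their proof approximates the inverse of the transfer function applied to the intensity. For softplus this inverse is singular at zero. That is harmless for density, but it raises a question: *does the transfer function preserve the rate of approximation, and does the answer depend on the basis?* Table 1 gives our answer for softplus.

| Basis | Uniform error | $L^p$ error | Log-likelihood loss |
|---|---|---|---|
| Exponential, power law, cosine | $\Theta(J^{-\min(s,2)})$ | $\Theta(J^{-\min(s,2+1/p)})$ | $\Theta(J^{-\min(s,3)})$ |
| Sigmoid ($s>1$) | $O(J^{-s})$ | $O(J^{-s})$ | $O(J^{-s})$ |

*Table 1: Worst case errors with the softplus transfer function, over intensities of smoothness $s$.*

The contributions of this paper are:

**(C1)** Exact rates for softplus with the three Stone-Weierstrass bases. A single nondegenerate interior zero forces saturation (Theorems 4 and 7), whatever network encodes the history (Corollary 12).

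**(C2)** A proof that no strictly positive transfer function avoids saturation (Theorem 8). For exponentials and power laws, we characterise the transfer functions that do (Theorem 9).

**(C3)** A construction showing that sigmoid sums do not saturate under softplus, with no logarithmic loss (Theorem 11).

## 2. Related Work & Notation

### 2.1 Neural Point Processes

Mei and Eisner (2017) use a scaled softplus as their transfer function. They prefer it to the ReLU because a zero intensity can make the log-loss infinite. The guarantees of Soen et al. (2020) are qualitative. Chen et al. (2024) prove risk bounds for recurrent models, assuming that the background intensity is bounded below. Yara and Terada (2026) analyse deep estimators of Poisson intensities without a uniform lower bound on the candidate class. We know of no earlier lower bound that isolates the cost of the transfer function for sums of basis functions with free parameters.

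### 2.2 Approximation of Nonnegative Functions

Barron and Sheu (1991) obtain Kullback-Leibler error $O(J^{-2s})$ for exponentials of polynomials when the *logarithm* of the target has smoothness $s$. This excludes zeros. Our Theorem 7 also holds for the exponential transfer function, and gives the exact rate when zeros are allowed.

The closest classical work concerns reciprocals of polynomials (Levin and Saff, 1988; Leviatan et al., 1989). There, Jackson-type estimates hold for nonnegative targets, and zeros limit the rate. We borrow the idea of lifting the target slightly before smoothing it. Smoothness two is also a known threshold for roots of nonnegative functions (Glaeser, 1963; Ray and Schmidt-Hieber, 2017), and we use Glaeser's method of bounding a derivative through positivity.

Mhaskar (1996) obtained the rate $J^{-s}$ for sigmoid sums without a transfer function, using divided differences. Our sigmoid construction combines that device with localised approximation at many scales, in the spirit of Petrushev (2000).

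### 2.3 Classical Theorems

Besides Jackson's theorem on polynomial approximation, we use four published results.

**(T1)** If $d$ is a real linear combination of $n$ real exponentials and $a<x<b$, then $|d'(x)|\le Cn\sup_{[a,b]}|d|/\min(x-a,b-x)$, with $C$ absolute (Borwein and Erdélyi, 1996).

**(T2)** For $m\ge k$ polynomials of degree at most $d$ on $\mathbb R^k$, the set where none vanishes has at most $(Cdm/k)^k$ connected components, with $C$ absolute (Warren, 1968).

**(T3)** If $s>1$ and $\lambda\ge0$ belongs to $C^s[0,T]$, then $\lambda^{1/s}$ has total variation at most $C(s,T)\|\lambda\|_{C^s}^{1/s}$ (Colombini et al., 1983, Lemma 1).

**(T4)** An even $C^\infty$ function of $x$ is a $C^\infty$ function of $x^2$ (Whitney, 1943).

### 2.4 Notation

For $s>0$ put $r=\lceil s\rceil-1$. The norm of $C^s$ is the sum of the uniform norms of the derivatives of order at most $r$ and the Hölder constant of order $s-r$ of the $r$th derivative. Fix $R>0$ and let
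$$\mathcal H^s=\{\lambda:[0,T]\to[0,\infty)\ :\ \|\lambda\|_{C^s}\le R\}.$$
Positive constants $c,C$ may change between lines and depend on $s,p,R,T$, but never on $J$. We write $A\asymp B$ for $cB\le A\le CB$. The sigmoid is $\sigma(x)=(1+e^{-x})^{-1}$ and softplus is $f_{\rm SP}(x)=\log(1+e^x)$.

## 3. Temporal Point Process

Suppose a process on $[0,T]$ has conditional intensity $\lambda^*$ and is modelled by $\hat\lambda$. The model's loss in expected log-likelihood is
$$\mathbb E\int_0^T D(\lambda^*(t),\hat\lambda(t))\,dt,\qquad D(y,z)=y\log(y/z)-y+z.\tag{1}$$
The inequality $\log x\le x-1$ gives
$$(\sqrt y-\sqrt z)^2\le D(y,z)\le (y-z)^2/z.\tag{2}$$

**Definition 1 (Soen et al., 2020)** *An $M$-transfer function is an $M$-Lipschitz map $f_+:\mathbb R\to[0,\infty)$ that takes every positive value and is strictly increasing where it is positive.*

Such a function is nondecreasing. We write $h:(0,\infty)\to\mathbb R$ for its inverse.

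Between events, UNIPoint uses the intensity $f_+(g(\tau))$, where $\tau$ is the time since the last event. Here $g$ belongs to $\Sigma_J(\phi)$, the set of sums of $J$ basis functions of one of the forms
$$\phi_{\rm EXP}=\alpha e^{\beta\tau},\quad \phi_{\rm PL}=\alpha(1+\tau)^{-\beta},\quad \phi_{\rm COS}=\alpha\cos(\beta\tau+\delta),\quad \phi_{\rm SIG}=\alpha\sigma(\beta\tau+\delta).$$
The parameters are unrestricted, except that $\beta\ge0$ for $\phi_{\rm PL}$. We call the first three the *Stone-Weierstrass bases*. We omit the basis $\max(0,\alpha\tau+\beta)$ of Soen et al., whose sums are always convex and nonnegative.

**Definition 2** *For a basis $\phi$, a transfer function $f_+$ and $1\le p\le\infty$, the worst case errors are*
$$E_J^p(s)=\sup_{\lambda\in\mathcal H^s}\inf_{g\in\Sigma_J(\phi)}\|\lambda-f_+\circ g\|_p,\qquad E_J^{\rm KL}(s)=\sup_{\lambda\in\mathcal H^s}\inf_{g\in\Sigma_J(\phi)}\int_0^TD(\lambda,f_+\circ g).$$

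Soen et al. consider strictly positive intensities, and our worst case bounds also hold under that restriction. Indeed, such intensities are uniformly dense in $\mathcal H^s$, and our lower bounds use only $\|\lambda-\hat\lambda\|_p$ and $\|\sqrt\lambda-\sqrt{\hat\lambda}\|_2$.

For the Stone-Weierstrass bases we change the clock. Put $x=\tau$ for exponentials and cosines, and $x=\log(1+\tau)$ for power laws. Then translate so that $x\in[-L,L]$. This alters norms and integrals only by bounded factors. In the variable $x$, all three bases have two properties.

**(P1)** Each $g\in\Sigma_J(\phi)$ is a combination of at most $2J$ complex exponentials. For $\phi_{\rm EXP}$ and $\phi_{\rm PL}$ it is a combination of $J$ real exponentials.

**(P2)** Each polynomial $P$ of degree less than $J$ is a uniform limit of elements of $\Sigma_J(\phi)$. To see this, let $\beta\downarrow0$ in $P((1-e^{-\beta x})/\beta)$ or in $P(\sin(\beta x)/\beta)$.

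For softplus we have
$$h(y)=\log y+w(y),\qquad w(y)=\log\frac{e^y-1}{y},\tag{3}$$
and $w$ is smooth on $\mathbb R$. The derivative of $\log f_{\rm SP}$ is at most one, and is bounded away from zero on every half-line $(-\infty,B]$. Hence, for $0<y\le C$, $\eta\in\mathbb R$ and $\hat y=f_{\rm SP}(h(y)+\eta)$,
$$e^{-|\eta|}\le\frac{\hat y}{y}\le e^{|\eta|},\qquad \left|\frac{\hat y}{y}-1\right|\ge\left|\sqrt{\frac{\hat y}{y}}-1\right|\ge c\min(1,|\eta|).\tag{4}$$
These are the only special properties of softplus that we use. The exponential function also has them, with $w=0$.

## 4. Point Process Approximation Rates

We first find the exact rates for softplus between two events. We then vary the transfer function and the basis, and finally pass to event sequences.

### 4.1 Approximation Between Two Events

A zero of the intensity requires a narrow dip in the sum of basis functions. The next lemma, based on the recurrence behind Prony's method, shows that a short exponential sum cannot have an isolated narrow feature.

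**Lemma 3** *If $d$ is a combination of $n$ complex exponentials, then for all $y\in\mathbb R$ and $t>0$,*
$$|d(y)|\le\sum_{0<|m|\le n}|d(y+mt)|.$$

**Proof** Let $\zeta_j$ be the exponents and write $\prod_j(z-e^{\zeta_jt})=\sum_{k=0}^np_kz^k$. Then $\sum_kp_kd(x+kt)=0$ for all $x$. Choose $k_0$ maximising $|p_k|$, put $x=y-k_0t$, and divide by $p_{k_0}$. ∎

**Theorem 4** *Let $\lambda\ge0$ be twice continuously differentiable, with $\lambda(x_0)=0<\lambda''(x_0)$ at an interior point. There is $c=c(\lambda)>0$ such that, for each Stone-Weierstrass basis, each $g\in\Sigma_J(\phi)$ and $\hat\lambda=f_{\rm SP}\circ g$,*
$$\|\lambda-\hat\lambda\|_p\ge cJ^{-2-1/p},\qquad \int D(\lambda,\hat\lambda)\ge cJ^{-3}.$$

**Proof** Translate $x_0$ to $0$ and put $H=h\circ\lambda$. By (3), $x^2H''(x)\to-2$ as $x\to0$. Choose $\rho>0$ such that
$$\lambda(x)\asymp x^2,\qquad x^{-2}\le-H''(x)\le3x^{-2}\qquad(0<|x|\le\rho).$$
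Let $t=\rho/(100J)$ and $\Delta F(x)=F(x+t)-2F(x)+F(x-t)$. For $y\in[2t,3t]$,
$$|\Delta H(y)|\ge\frac1{16},\qquad \sum_{0<|m|\le2J}|\Delta H(y+40mt)|\le\sum_{m\ne0}\frac{3}{(40|m|-4)^2}\le\frac1{32}.$$
Apply Lemma 3 to $\Delta g$ with step $40t$. For $\eta=g-H$ this gives
$$\sum_{|m|\le2J}|\Delta\eta(y+40mt)|\ge\frac1{32}.$$
So the values of $|\eta|$ at the points $y+(40m+i)t$, with $|m|\le2J$ and $|i|\le1$, sum to at least $1/64$. The same is then true of $\min(1,|\eta|)$. As $y$ ranges over $[2t,3t]$, these points sweep out nonoverlapping intervals in $X=\{t\le|x|\le\rho\}$. Therefore
$$\int_X\min(1,|\eta|)\,dx\ge t/64.$$

By (4), the integrand is at most $Cx^{-2}|\lambda-\hat\lambda|$. Hölder's inequality gives $t\le Ct^{-1-1/p}\|\lambda-\hat\lambda\|_p$. The integrand is also at most $C|x|^{-1}|\sqrt\lambda-\sqrt{\hat\lambda}|$. The Cauchy-Schwarz inequality and (2) give $t^2\le Ct^{-1}\int D(\lambda,\hat\lambda)$. ∎

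An exact zero is not needed: by the triangle inequality, the uniform bound persists when $\lambda$ is raised by a small multiple of $J^{-2}$.

For less smooth intensities the usual obstruction dominates. We prove this by Warren's method of counting sign patterns. A direct count would lose a logarithm because the frequencies are free, so we make each pattern occupy many components.

**Lemma 5** *For each Stone-Weierstrass basis and each $M$-transfer function, $E_J^p(s)\ge cJ^{-s}$ and $E_J^{\rm KL}(s)\ge cJ^{-s}$.*

**Proof** Let $n=J+1$ and $N=Bn$, with $B$ a large integer constant. For $g\in\Sigma_J(\phi)$ and real $y,t,\vartheta$, we can write
$$g(y+mt)-\vartheta=\sum_{j=1}^n\big(a_j\mathsf T_m(z_j)+b_j\mathsf U_{m-1}(z_j)\big),\qquad0\le m<N.\tag{5}$$
Here $\mathsf T_m,\mathsf U_m$ are the Chebyshev polynomials, $\mathsf U_{-1}=0$, and $z_j$ is $\cos\beta_jt$, $\cosh\beta_jt$ or $1$. The *pattern* of (5) is the vector in $\{0,1\}^N$ that records its positive entries. By raising $\vartheta$ slightly, rescaling and perturbing, each pattern is realised by the right side with no zero entry, distinct $z_j$, and $|a_j|,|b_j|<1$.

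Substitute $a_j=\mathsf T_N(u_j)$ and $b_j=\mathsf T_N(v_j)$. To the resulting $N$ polynomials in $(u,v,z)\in\mathbb R^{3n}$, add the $n$ polynomials
$$\mathsf T_N'(u_j)\,\mathsf T_N'(v_j)\prod_{i<j}(z_i-z_j).$$
All have degree at most $3N$. By (T2), the set where none vanishes has at most $(CN^2/n)^{3n}$ components.

Each pattern occupies at least $n!\,N^{2n}$ components. Indeed, we may permute the $n$ triples, and we may choose each $u_j$ and $v_j$ in any of the $N$ intervals of monotonicity of $\mathsf T_N$. The added polynomials separate these choices. So there are at most $(CN/n)^{4n}$ patterns, which is at most $e^{N/10}$ for large $B$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ vectors. Hence some $\xi\in\{0,1\}^N$ differs from every pattern in at least $N/4$ places.

Split $[-L,L]$ into $N$ cells of length $t$. Define $\lambda\in\mathcal H^s$ to be zero on cell $m$ if $\xi_m=0$, and otherwise a smooth bump equal to $\gamma=cN^{-s}$ on the middle third. Apply (5) with $\vartheta=h(\gamma/2)$, and let $y$ range over the middle third of the first cell. For every $g$ we obtain a set of measure at least $Nt/12$, at each point of which either $\lambda=\gamma$ and $f_+\circ g\le\gamma/2$, or $\lambda=0$ and $f_+\circ g>\gamma/2$. Both bounds follow, using (2). ∎

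**Lemma 6** *For softplus with a Stone-Weierstrass basis, $E_J^p(s)\le CJ^{-s}$ if $s\le2+1/p$, and $E_J^{\rm KL}(s)\le CJ^{-s}$ if $s\le3$.*

**Proof** Substitute $x=L\cos\theta$. Then $\lambda$ becomes an even nonnegative periodic function of bounded $C^s$ norm, and $|dx|\le L\,d\theta$. By (P2), we may use any even trigonometric polynomial $g$ of degree less than $J$.

Let $K$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Thus $\int K=1$ and all higher moments of $K$ vanish. Put $\varepsilon=J^{-s}$, $u=\lambda+\varepsilon$, and
$$g(\theta)=\int_{\mathbb R}K(t)\,h(u(\theta+t/J))\,dt,\qquad\hat\lambda=f_{\rm SP}\circ g.$$
This $g$ has the required form. Let $a=\varepsilon+J^{-2}|\lambda''|$ if $s>2$, and $a=\varepsilon$ otherwise. With $v=\lambda+a$, we claim that
$$\hat\lambda\asymp v,\qquad|\hat\lambda-\lambda|\le C(\varepsilon+a^2/v).\tag{6}$$

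*The first estimate.* By Taylor's theorem, smoothing changes $w\circ u$ by $O(\varepsilon)$. So only the logarithm in (3) needs attention. Fix $\theta$, evaluate $u,a,v$ there, and write
$$U(t)=u(\theta+t/J)=q(t)+O(\varepsilon|t|^s),\qquad q(t)=u+b_1t+b_2t^2,$$
where $q$ is the Taylor polynomial of degree $r$. Note that $v=u+2|b_2|$. Set $\kappa=(a/v)^{1/2}+(\varepsilon/v)^{1/3}\le2$. Then $|b_2|\le\kappa^2v$, and $U(\pm1/\kappa)\ge0$ gives $|b_1|\le C\kappa v$. Since $U\ge\varepsilon$,
$$c(1+|t|)^{-3}|q(t)|\le U(t)\le Cv(1+|t|)^3.$$

Some coefficient of $q$ has size at least $v/3$. Hence the maximum of $|q|$ on $[k,k+1]$ is at least $cv(1+|k|)^{-2}$. Factoring $q$ shows that $\log(\max|q|/|q|)$ has uniformly bounded integral over such an interval. It follows that
$$\int(1+|t|)^{-2}\,|\log(U(t)/v)|\,dt\le C.\tag{7}$$
Thus $g=h(v)+O(1)$, and (4) gives $\hat\lambda\asymp v$.

*The second estimate.* If $\kappa$ exceeds a small constant, then $a\ge cv$ and the second estimate follows from the first. Otherwise $u\ge v/2$. Put $z=(b_1t+b_2t^2)/u$. For $|t|\le c/\kappa$,
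$$\log(U(t)/u)=z-z^2/2+z^3/3+O(\kappa^4t^4+\varepsilon|t|^s/v).$$
The first three terms form a polynomial in $t$ with bounded coefficients and no constant term. Its integral against $K$ is zero. By (7) and the decay of $K$, the region $|t|>c/\kappa$ contributes $O(\kappa^4)$, both for this polynomial and for $\log(U/u)$. Therefore
$$|g-h(u)|\le C(\kappa^4+\varepsilon/v)\le C(a^2/v^2+\varepsilon/v),$$
and (4) completes the proof of (6).

*Integration.* For $s\le2$, (6) gives uniform error $C\varepsilon$. For $2<s\le3$ it suffices to take $p=1/(s-2)$, so that $\varepsilon^p=J^{-2p-1}$. Where $J^{-2}|\lambda''|\le\varepsilon$, we have $a^2/v\le2\varepsilon$. Let $Y$ be the remaining set.

For each power of two $A\le\sup|\lambda''|$, split the circle into equal arcs of length $\asymp A^p$, short enough that $\lambda''$ varies by at most $A/2$ on each. Keep the arcs that meet $\{A\le|\lambda''|<2A\}$. On a kept arc $I$ we have $A/2\le|\lambda''|\le3A$. So the kept arcs, over all $A$, cover $Y$ and have bounded total length.

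On $I$ the function $\lambda$ is nonnegative, and strongly convex or strongly concave. Hence $\lambda(\theta)\ge cA\operatorname{dist}(\theta,Z)^2$, where $Z$ consists of the endpoints of $I$ and a minimiser of $\lambda$ on $I$. On $I\cap Y$ we have $a\asymp AJ^{-2}$, so
$$\int_{I\cap Y}(a^2/v)^p\le C\int_I\left(\frac{AJ^{-2}}{1+J^2\operatorname{dist}(\theta,Z)^2}\right)^pd\theta\le CA^pJ^{-2p-1}\le C|I|\varepsilon^p.$$
Summing over $I$ proves the $L^p$ bound. Finally, $\lambda\le C\hat\lambda$ by (6), so (2) gives $D(\lambda,\hat\lambda)\le C|\lambda-\hat\lambda|$. The likelihood bound follows from the case $p=1$. ∎

**Theorem 7** *For softplus with a Stone-Weierstrass basis, all $s>0$ and all $1\le p\le\infty$,*
$$E_J^p(s)\asymp J^{-\min(s,\,2+1/p)},\qquad E_J^{\rm KL}(s)\asymp J^{-\min(s,\,3)}.$$

**Proof** The upper bounds follow from Lemma 6 and the inclusions between Hölder spaces. The lower bounds follow from Lemma 5, and from Theorem 4 applied to a small multiple of $x^2$. ∎

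### 4.2 Approximation with Other Transfer Functions

The ReLU transfer function achieves uniform error $O(J^{-s})$, by (P2) and Jackson's theorem. One might hope to keep this rate with a strictly positive transfer function, so that the log-loss stays finite. This is impossible, however irregular the transfer function may be.

**Theorem 8** *Let $f_+$ be an $M$-transfer function that is positive everywhere. For each Stone-Weierstrass basis and every $s$,*
$$\limsup_{J\to\infty}J^2E_J^\infty(s)>0.$$

**Proof** Suppose that $J^2E_J^\infty(s)\to0$. We use the targets $\gamma x^2$ and $\gamma(x^2+t^2)$, which lie in the Hölder ball for a small fixed $\gamma$ and all $t\le1$. Replacing $f_+$ by $f_+/\gamma$, we may take $\gamma=1$. Let $\mu$ be the Stieltjes measure of $h$ on $(0,2L^2]$. Positivity of $f_+$ means that $h(0+)=-\infty$, so $\mu$ has infinite mass.

Fix a large integer $q$ and put $B=2^q$. For small $t$ let $J=\lfloor L/(8Bt)\rfloor$. Then the two targets are approximated within $t^2/4$ by $f_+\circ g_0$ and $f_+\circ g_1$, for some $g_0,g_1\in\Sigma_J(\phi)$. For $t\le|x|\le L$, the difference $d=g_1-g_0$ satisfies
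$$\mu[x^2+t^2/4,\ x^2+3t^2/4]\le d(x)\le\mu[x^2-t^2/4,\ x^2+5t^2/4].$$
Apply Lemma 3 to $d$, with $n=4J$ and step $Bt$, and integrate over $y\in[t,4t]$. This gives
$$\int_t^{4t}d(x)\,dx\le\int_{Bt/2\le|x|\le L}d(x)\,dx.$$

Put $\nu(dz)=z^{-1/2}\mu(dz)$. By Fubini's theorem, the left side is at least $\tfrac14t^2\nu[(2t)^2,(4t)^2]$. The right side is at most an absolute constant times $t^2\nu[(Bt/4)^2,\infty)$. Let $N_k=\nu[4^{-k},\infty)$ and take $2t=2^{-k}$. For all large $k$ we obtain
$$N_k\le N_{k-1}+C_0N_{k-q+3},$$
with $C_0$ absolute. Choose $q$ so that $C_0(3/2)^{3-q}\le1/3$. Induction gives $N_k=O((3/2)^k)$. Then the masses $\mu[4^{-k},4^{1-k}]\le2^{1-k}N_k$ are summable, a contradiction. ∎

For real exponents we can say exactly which transfer functions lose nothing.

**Theorem 9** *Let $\phi$ be $\phi_{\rm EXP}$ or $\phi_{\rm PL}$, and let $f_+$ be an $M$-transfer function.*

1. *If $f_+$ is differentiable, then $\sum_JJ\,E_J^\infty(s)=\infty$ for every $s$. In particular, no rate $O(J^{-2-\epsilon})$ with $\epsilon>0$ is possible.*
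2. *We have $E_J^\infty(s)=O(J^{-s})$ for all $s$ and $R$ if and only if $f_+=\max(0,\zeta)$ for an increasing $C^\infty$ diffeomorphism $\zeta$ of $\mathbb R$.*

**Proof** (1) Suppose the series converges, and normalise the target $\gamma x^2$ to $x^2$ as before. There are $g_k\in\Sigma_{2^k}(\phi)$ with errors at most $\varepsilon_k$, where $\varepsilon_k>0$ is nonincreasing and $\sum4^k\varepsilon_k<\infty$. Thus
$$h(x^2-\varepsilon_k)\le g_k(x)\le h(x^2+\varepsilon_k),\tag{8}$$
with the lower bound holding for $x^2>\varepsilon_k$. Replace $g_k$ by its even part. This preserves (8) and at most doubles the number of real exponentials. Write $g_k(x)=G_k(x^2)$, with $G_k$ entire.

Put $b_k=L^2(1+2^{-k/2})/2$ and $b_k'=(b_k+b_{k+1})/2$, and define
$$M_k=\sup_{[0,b_k]}|G_k'|,\qquad \delta_k=\sup_{[0,b_k']}|G_{k+1}-G_k|.$$
We claim that
$$\sup_{[0,b_{k+1}]}|G_{k+1}'-G_k'|\le C4^k\delta_k.\tag{9}$$
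With $d=g_{k+1}-g_k$, the quantity to bound is $|d'(x)/(2x)|$. For $x\le L/2$, use $d'(0)=0$ and apply (T1) twice to bound $d''$. For $L/2\le x\le\sqrt{b_{k+1}}$, one application of (T1) gives $C2^{3k/2}\delta_k$. This proves (9).

For large $k$ and $y\in[2\varepsilon_k,b_k']$, (8) gives
$$G_k(y-2\varepsilon_k)\le G_{k+1}(y)\le G_k(y+2\varepsilon_k).$$
So $|G_{k+1}-G_k|\le2\varepsilon_kM_k$ on that interval. Using (9) on $[0,2\varepsilon_k]$, we get $\delta_k\le2\varepsilon_kM_k+C4^k\varepsilon_k\delta_k$. Hence, for large $k$,
$$\delta_k\le4\varepsilon_kM_k,\qquad M_{k+1}\le(1+C4^k\varepsilon_k)M_k.$$
The $M_k$ are therefore bounded. Since $G_k\to h$ on $(0,L^2/2]$, the function $h$ is Lipschitz there, and $z_0=h(0+)$ is finite. Now $f_+$ vanishes on $(-\infty,z_0]$, while $f_+(z_0+z)\ge cz$ for small $z>0$. So $f_+$ is not differentiable at $z_0$.

(2) Suppose the rates hold. In the argument above, $\varepsilon_k$ can then be chosen to decay faster than any power of $2^{-k}$, and so does $\delta_k$. By repeated use of (T1), all derivatives of $g_k$ converge uniformly on $[-L/2,L/2]$. Thus $h(\gamma x^2)$ is smooth on that interval. Every $\gamma>0$ is allowed, because $R$ is arbitrary. By (T4), $h$ is smooth on $[0,\infty)$. As $h'\ge1/M$, it extends to an increasing diffeomorphism of $\mathbb R$, and we take $\zeta$ to be the inverse.

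Conversely, $\zeta^{-1}\circ\lambda$ has bounded $C^s$ norm for $\lambda\in\mathcal H^s$. Approximate it by Jackson's theorem and (P2), and apply the Lipschitz map $f_+$. ∎

These results concern a fixed transfer function. The scaled softplus $\vartheta f_{\rm SP}(z/\vartheta)$ of Mei and Eisner (2017) is within $\vartheta\log2$ of the ReLU. Letting its scale shrink as $\vartheta=J^{-s}$ therefore restores the uniform rate.

### 4.3 Approximation with Sigmoid Basis Functions

We can also keep softplus and change the basis. Sigmoids can be concentrated where the intensity is small. The difficulty is that there may be very many such places, each needing several scales. We first approximate a single bump.

**Lemma 10** *Let $q\ge1$ be an integer. Let $F$ be supported in $[-2,2]$, with continuous derivatives bounded by one up to order $q$. For each $N\ge1$ there is $S\in\Sigma_{N+2}(\phi_{\rm SIG})$ such that $|F(x)-S(x)|\le C_qN^{-q}e^{-|x|}$ on $\mathbb R$.*

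**Proof** Write $F=\sigma'\cdot(\tilde F\circ\sigma)$, where $\tilde F$ has bounded derivatives up to order $q$ on $[0,1]$. Jackson's theorem gives a polynomial $P$ of degree at most $N$ within $C_qN^{-q}$ of $\tilde F$. Since $\sigma'(x)\le e^{-|x|}$, the function $\sigma'P(\sigma)$ has the required error.

Each $\sigma^{(m)}$ is $\sigma'$ times a polynomial in $\sigma$ of exact degree $m-1$. So $\sigma'P(\sigma)$ is a combination of $\sigma',\dots,\sigma^{(N+1)}$. Replace these derivatives by forward difference quotients of step $t$, which use only $\sigma(x+it)$ for $0\le i\le N+1$. The extra error is $O(t)e^{-|x|}$, and we take $t$ small enough. ∎

**Theorem 11** *For softplus with $\phi_{\rm SIG}$ and every $s>1$, we have $E_J^\infty(s)\le CJ^{-s}$ and $E_J^{\rm KL}(s)\le CJ^{-s}$.*

**Proof** Rescale so that $T=1$. At level $j\ge0$ put $\ell=2^{-j}$. Take a smooth nonnegative partition of unity $\chi_{j,i}(x)=\chi(x/\ell-i)$, $0\le i\le2^j$, on $[0,1]$, with $\chi$ supported in $[-1,1]$. Let $P_{j,i}$ be the Taylor polynomial of $\lambda$ of degree $r$ at $i\ell$, plus a constant multiple of $\ell^s$, chosen so that
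$$\lambda+\ell^s\le P_{j,i}\le\lambda+C\ell^s\quad\text{on the cell }[(i-1)\ell,(i+1)\ell]\cap[0,1].$$
Define $H_j=\sum_i\chi_{j,i}\,h(P_{j,i})$.

Fix $n$ and put $\varepsilon=2^{-ns}$. Then $\lambda+\varepsilon\le f_{\rm SP}\circ H_n\le\lambda+C\varepsilon$. It suffices to find a sum $g$ of $O(2^n)$ sigmoids with
$$|g-H_n|\le C\varepsilon/(\lambda+\varepsilon).\tag{10}$$
Indeed, (4) then gives $|f_{\rm SP}\circ g-\lambda|\le C\varepsilon$ and $f_{\rm SP}\circ g\ge c\varepsilon$, and (2) gives the likelihood bound.

Fix an integer $q>2s$. The function $H_0$ has bounded derivatives up to order $q$. After extending it to a compactly supported function, Lemma 10 approximates it within $C\varepsilon$ by $2^n+2$ sigmoids. It remains to treat $H_{j+1}-H_j$ for $j<n$. Put $u=\lambda+\ell^s$.

*Splitting into bumps.* The difference $H_{j+1}-H_j$ is a sum of $O(2^j)$ terms
$$F=\chi_{j,i}\,\chi_{j+1,i'}\,\big(h(\tilde P)-h(P)\big),\qquad P=P_{j,i},\quad\tilde P=P_{j+1,i'}.$$
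Each is supported on the intersection $Q$ of two cells. These intervals have length $\asymp\ell$ and bounded overlap. On $Q$ we have $P\asymp\tilde P\asymp u$ and $|\tilde P-P|\le C\ell^s$.

Choose a smooth $\omega$ supported in $[1/2,2]$ with $\sum_{y\in2^{\mathbb Z}}\omega(z/y)=1$ for $z>0$. For each $y\in2^{\mathbb Z}$, the set $\{x\in Q:y/2\le P(x)\le2y\}$ has at most $r+1$ components. For each component $I$ of positive length put $F_I=F\,\omega(P/y)\mathbf 1_I$. These pieces sum to $F$. Each vanishes to infinite order at the endpoints of $I$, except possibly at $0$ or $1$.

On $I$, Markov's inequality for polynomials bounds the $m$th derivatives of $P$ and $\tilde P$ by $Cy|I|^{-m}$, and that of $\tilde P-P$ by $C\ell^s|I|^{-m}$. By (3), $|h^{(m)}(z)|\le C_mz^{-m}$ for $m\ge1$ and bounded $z>0$. Writing
$$h(\tilde P)-h(P)=(\tilde P-P)\int_0^1h'\big(P+t(\tilde P-P)\big)\,dt,$$
we obtain $|F_I^{(m)}|\le C(\ell^s/y)|I|^{-m}$ for $m\le q$. If $I$ contains $0$ or $1$, extend $F_I$ beyond that point by its Taylor polynomial times a cutoff at scale $|I|$.

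Let $d_I(x)=|x-x_I|/|I|$, where $x_I$ is the midpoint of $I$. After rescaling, Lemma 10 gives a sum $S_I$ of $N_j+2$ sigmoids with
$$|F_I-S_I|\le CN_j^{-q}(\ell^s/y)\,e^{-d_I},\qquad N_j=\lceil2^{(n-j)/2}\rceil.\tag{11}$$

*Counting the sigmoids.* Each $Q$ produces at most $C(1+\operatorname{osc}_Q\log u)$ pieces, where $\operatorname{osc}$ denotes maximum minus minimum. The map $z\mapsto\log(z^s+\ell^s)$ is $(s/\ell)$-Lipschitz on $[0,\infty)$. So (T3) bounds the total variation of $\log u$ by $C/\ell$. Level $j$ therefore has $O(2^j)$ pieces, and the total number of sigmoids is at most $C\sum_{j<n}2^jN_j=O(2^n)$.

*Summing the errors.* Taylor's theorem and Markov's inequality give, for all $x\in[0,1]$,
$$u(x)\le|P(x)|+C(\ell+|x-x_I|)^s\le Cy\,(1+d_I(x))^s,$$
where we used $\ell^s\le2y$ and $|I|\le2\ell$. Consequently
$$e^{-d_I(x)}\le C\min\{1,(y/u(x))^2\}\,e^{-c\operatorname{dist}(x,Q)/\ell}.$$
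Now $\sum_{y\in2^{\mathbb Z}}y^{-1}\min\{1,(y/u)^2\}\le C/u$ and $\sum_Qe^{-c\operatorname{dist}(x,Q)/\ell}\le C$. By (11), the total error at level $j$ is at most
$$CN_j^{-q}\frac{\ell^s}{\lambda+\ell^s}\le C\,2^{-(n-j)(q/2-s)}\frac{\varepsilon}{\lambda+\varepsilon}.$$
Summing over $j<n$ proves (10). ∎

### 4.4 Approximation for Event Sequences

In a full UNIPoint model the RNN selects a new $g\in\Sigma_J(\phi)$ after each event. This freedom does not remove saturation.

**Corollary 12** *Use the softplus transfer function.*

1. *Suppose that, before its first event, a process has an intensity $\lambda$ as in Theorem 4. Then every UNIPoint model with $J$ functions from a Stone-Weierstrass basis has loss (1) at least $cJ^{-3}$, whatever the size of its RNN.*
2. *Over renewal processes with hazard in $\mathcal H^s$, the worst case loss of the best model has exact order $J^{-\min(s,3)}$ for each Stone-Weierstrass basis. For the sigmoid basis and $s>1$, it is $O(J^{-s})$.*

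**Proof** Before the first event the model uses a fixed $g\in\Sigma_J(\phi)$. With probability at least $e^{-T\|\lambda\|_\infty}$ no event occurs in $[0,T]$. Since $D\ge0$, the loss is at least $e^{-T\|\lambda\|_\infty}\int_0^TD(\lambda,f_{\rm SP}\circ g)$.

For a renewal process, set the readout matrix of the RNN to zero and use its bias to select the same $g$ after every event. The expected number of intervals is at most $1+RT$, and each contributes at most $\int_0^TD(\lambda,f_{\rm SP}\circ g)$. Now apply Theorems 4, 7 and 11. ∎

For example, Soen et al. (2020) test on the Poisson intensity $\mu+\alpha\sin(2\pi t/\beta)$ with $\mu=1.5$ and $\alpha=1$. Lower $\mu$ to $1$ and take $T>3\beta/4$. The intensity is still analytic. Yet under softplus, its best uniform error with exponentials, power laws or even cosines has exact order $J^{-2}$. With sigmoids the error decays faster than every power of $J$.

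## 5. Conclusion

Transfer functions that are equivalent for universal approximation can differ greatly in the number of basis functions they require. With softplus, the three Stone-Weierstrass bases gain nothing from smoothness beyond two in the uniform metric, or beyond three in likelihood. No fixed strictly positive transfer function lifts the uniform barrier. A transfer function with a corner, a shrinking softplus scale, or the sigmoid basis does lift it. This gives one criterion for choosing a basis when intensities have deep troughs.

We have not proved a matching lower bound for sigmoids, or Theorem 9 for cosines. Our results concern approximation only, and whether training attains these rates remains open.
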